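# Weak Coresets and the Factor Two for (k, l)-Center Clustering under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the (k, l)-center objective for n polygonal curves in $\mathbb{R}^d$, with at most m vertices each, under the continuous Fréchet distance. For fixed k and l a near-linear time approximation scheme is known for $d=1$, while for $d\ge2$ the best factor known in time near-linear in n is 3. We give a deterministic $(2+\varepsilon)$-approximation with running time $2^{\mathrm{poly}(k,l,1/\varepsilon)}\cdot nmd\log^2 m$. It also computes a weak coreset: a subset of $2^{\mathrm{poly}(k,l,1/\varepsilon)}$ input curves that preserves the optimal cost within a factor of $2+\varepsilon$. This size depends neither on n, m and d nor on the edge lengths. The factor 2 is optimal already in the plane. For $k\ge3$ and $l\ge22$, every smaller factor is W[1]-hard in the parameters k and l, and it requires time $n^{\Omega(kl)}$ under the Exponential Time Hypothesis. For $k\ge2$ and $l\ge10$, a weak coreset with a smaller factor may have to contain all input curves.

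## 1 Introduction

A clustering summarizes many objects by a few representatives. If the objects are trajectories, the representatives should also be simple. Driemel, Krivošija and Sohler [12] formalized this in the (k, l)-center objective: cover a set T of n polygonal curves by k Fréchet balls of smallest radius, whose centers have at most l vertices each. For $d=1$ and fixed k, l and ε they obtained a $(1+\varepsilon)$-approximation in near-linear time.

Buchin and Rohde [9] approached higher dimensions through coresets. They cover approximate center curves by grids. The size of their coreset therefore grows with the ratio of the longest edge of these curves to the cost, and the construction fails if the ratio is large. Long edges also obstruct the algorithms, because a vertex of an optimal center can lie anywhere along such an edge. We show that this freedom costs a factor of exactly two.

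For all k, $l\ge2$, d and $\varepsilon\in(0,1]$ we compute at most k centers, with at most l vertices each, and a subset $S\subseteq T$ of size $2^{\mathrm{poly}(k,l,1/\varepsilon)}$. The cost of the centers on all of T is at most $2+\varepsilon$ times the optimal cost of S alone (Theorem 6.1). The running time is $2^{\mathrm{poly}(k,l,1/\varepsilon)}\cdot nmd\log^2m$, and nothing is assumed about the curves. Unlike the coresets of [9], the set S preserves the optimal cost rather than the cost of every center set.

Below the factor 2 both conclusions fail, even for planar curves of constant complexity. The problem becomes W[1]-hard, both for $k=3$ with parameter l and for $l=22$ with parameter k. Under the Exponential Time Hypothesis (ETH) it needs time $n^{\Omega(kl)}$ for $k\ge3$ and $l\ge22$ (Theorem 3.2). In particular, under ETH the scheme of [12] has no analogue for any $d\ge2$. Unconditionally, for $k\ge2$ and $l\ge10$, deleting any single curve can halve the optimal cost (Theorem 3.3). We do not determine the best factor achievable in near-linear time for $k\le2$.

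**Related Work** Buchin et al. [6] compute a 3-approximation in the plane and a 6-approximation in any dimension, in time $\widetilde{\mathcal O}(km(nl+m^2))$. Their factor is 3 in any dimension if optimal simplifications are available. They also prove that factors below 2.25 are NP-hard when l is part of the input, so a superpolynomial dependence on l in our algorithm is to be expected. For $k=1$, Cheng and Huang [10] give a $(1+\varepsilon)$-approximate decision procedure with running time $\widetilde{\mathcal O}(n^{\mathcal O(l)}m^{\mathcal O(l^2)}(dl/\varepsilon)^{\mathcal O(dl)})$. The (1, 2)-center can be computed exactly [5]. Approximation schemes with near-linear dependence on n exist for the *discrete* Fréchet distance in fixed dimension [7] and for the (k, l)-*median* objective [8, 10]. Theorem 3.2 separates our problem from both. We know of no earlier fixed-parameter algorithm with a factor below 3 for general k, l and $d\ge2$.

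Several of our tools have predecessors. The notion of coreset that we use, and the idea of growing a subspace from badly served input points, go back to Bădoiu, Har-Peled and Indyk [4]. Abbasi et al. [1] develop refinement by badly served points into a general framework. Shortcutting an optimal center appears in [8], where it yields up to $2l-2$ vertices. Placing center vertices on parallels to an input edge appears in [10]. Our lower bounds build on the encoding of $\ell_\infty$ by curves, cf. [13], and on the link between graph coloring and covering by cubes [14].

## 2 Preliminaries

▶ **Definition 2.1.** A polygonal curve is a continuous map $[0,1]\to\mathbb R^d$ that traverses, in order, the segments between consecutive members of a finite sequence of vertices. For $l\ge2$, the set of curves with at most l vertices is $\Delta_l$. The Fréchet distance is $d_F(\tau,\sigma)=\inf_f\max_t\|\tau(f(t))-\sigma(t)\|$, where f ranges over the increasing homeomorphisms of $[0,1]$ and the norm is Euclidean.

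We use the following standard facts [3]. The infimum is attained by a matching in which either curve may pause. Matchings of consecutive subcurves can be concatenated. The affine map between two segments moves no point farther than it moves one of the end points. For $\tau\in\Delta_m$ and $\sigma\in\Delta_l$ one can decide $d_F(\tau,\sigma)\le r$ in time $\mathcal O(mld)$. Our algorithms run on a real RAM with square roots.

▶ **Definition 2.2.** Let $\operatorname{cost}(T,C)=\max_{\tau\in T}\min_{c\in C}d_F(\tau,c)$. The (k, l)-center objective $\operatorname{opt}(T)$ is the least cost of a set $C\subseteq\Delta_l$ with $|C|\le k$. A subset $S\subseteq T$ is a *weak λ-coreset* if $\operatorname{opt}(T)\le\lambda\operatorname{opt}(S)$.

▶ **Definition 2.3.** Order the points of a segment AB from A to B. A curve τ *ρ-follows* AB on a set $X\subseteq[0,1]$ if there is a non-decreasing map $\mu\colon X\to AB$ with $\|\tau(t)-\mu(t)\|\le\rho$ for all $t\in X$. The map need not be continuous. We write $I(t)$ for the subsegment of points of AB within distance ρ of $\tau(t)$.

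▶ **Lemma 2.4.** *Suppose that τ ρ-follows AB on every subset of $[t_1,t_2]$ with at most two elements, that $\|\tau(t_1)-A\|\le\rho$, and that $\|\tau(t_2)-B\|\le\rho$. Then $d_F(\tau[t_1,t_2],AB)\le\rho$.*

**Proof.** For $t'\le t$ we have $\min I(t')\le\max I(t)$. Hence the non-decreasing map $\mu(t)=\sup_{t_1\le t'\le t}\min I(t')$ satisfies $\mu(t)\in I(t)$. Match $t_1$ to A and $t_2$ to B, match the vertices in between according to μ, and interpolate linearly. ◀

## 3 What Goes Wrong Below the Factor Two?

A long horizontal edge has room for many coordinates, and a curve spends vertices only where its height changes. We use this to encode constraint systems.

For $h\in[-2,2]^N$ let $\Gamma(h)$ be the planar curve through the points $(10z-4,h_z),(10z+4,h_z)$, for the *positions* $z=1,\dots,N$ in this order. If h consists of q runs of equal entries, then $\Gamma(h)\in\Delta_{2q}$. Clearly $d_F(\Gamma(h),\Gamma(h'))\le\|h-h'\|_\infty$.

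If $h_z=2$ and $h'_z=-2$, then the point $(10z,2)$ has distance at least 4 from all of $\Gamma(h')$. We then say that the two curves *conflict*. No curve has Fréchet distance less than 2 from both. For disjoint sets X, Y of positions let $\tau(X,Y)=\Gamma(h)$, where h is 2 on X, is $-2$ on Y, and is 0 elsewhere.

Write $[k]=\{1,\dots,k\}$. We consider two types of constraints on a labeling $o\colon[N]\to[k]$. Each has a label set $J\subseteq[k]$ and is represented by a curve.

- The constraint "$o(z)\in J$" is represented by $\tau([k]\setminus J,\{z\})$. Every position z has exactly one such constraint, and for $z\le k$ its label set is $\{z\}$.
- The constraint "$J\not\subseteq o(Z)$", where $Z\subseteq[N]\setminus[k]$, is represented by $\tau(([k]\setminus J)\cup Z,\emptyset)$.

Let T be the set of these curves. Given a labeling o, let $c_j=\Gamma(h)$, where h is $-1$ on $o^{-1}(j)$ and 1 elsewhere.

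▶ **Lemma 3.1.** *If o satisfies all constraints, then $\operatorname{cost}(T,\{c_1,\dots,c_k\})\le1$. If some k curves, of any complexity, have cost less than 2, then a satisfying labeling exists.*

**Proof.** The curve $\tau(X,Y)$ is within distance 1 of $c_j$ if $o=j$ on Y and $o\ne j$ on X. Hence a curve of the first type is served by $c_{o(z)}$. A curve of the second type is served by $c_j$ for any $j\in J\setminus o(Z)$.

Conversely, cost less than 2 partitions T into k conflict-free clusters. The curves of the positions $1,\dots,k$ conflict pairwise, so we can number the clusters by them. The curve of a constraint with label set J conflicts with the curve of each position in $[k]\setminus J$. It therefore lies in a cluster from J. Let $o(z)$ be the cluster of the curve of position z. This satisfies the constraints of the first type. The curve of "$J\not\subseteq o(Z)$" lies in a cluster $j\in J$ and conflicts with the curve of every $z\in Z$. Thus $j\notin o(Z)$. ◀

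▶ **Theorem 3.2.** *Consider the problem of distinguishing, for n planar curves with at most 22 vertices each, between the cases*

- *$\operatorname{opt}(T)\le1$, and*
- *every set of k curves, of any complexity, has cost at least 2.*

*It is W[1]-hard for $k=3$ with parameter l, and for $l=22$ with parameter k. Under ETH there is a constant $c>0$ such that, for all fixed $k\ge3$ and $l\ge22$ with kl sufficiently large, it cannot be solved in time $\mathcal O(n^{ckl})$.*

**Proof.** Let $q=\lfloor(l-6)/16\rfloor$ and $\kappa=q\lfloor k/3\rfloor\ge kl/200$. We reduce from finding a κ-clique in a graph with vertex set $[\nu]$.

Give each $i\in[\kappa]$ a triple of labels $(\alpha_i,\beta_i,\gamma_i)$ of the form $(3j-2,3j-1,3j)$, using each triple q times. After the first k positions create, for each i, three blocks of consecutive positions: $p_{i,0},\dots,p_{i,\nu}$, then $w_{i,1},\dots,w_{i,\nu}$, then $w'_{i,1},\dots,w'_{i,\nu}$. Impose the following constraints.

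1. $o(p_{i,0})=\alpha_i$, $o(p_{i,\nu})=\beta_i$, and $o(p_{i,t})\in\{\alpha_i,\beta_i\}$ for $0<t<\nu$. Further, $o(w_{i,t})\in\{\alpha_i,\gamma_i\}$ and $o(w'_{i,t})\in\{\beta_i,\gamma_i\}$.
2. $\{\alpha_i,\beta_i,\gamma_i\}\not\subseteq o(\{p_{i,t-1},p_{i,t},w\})$ for $t\in[\nu]$ and $w\in\{w_{i,t},w'_{i,t}\}$.
3. $\{\alpha_i,\beta_{i'}\}\not\subseteq o(\{w_{i,t},w'_{i',t'}\})$ whenever $i\ne i'$ and the vertices $t,t'$ are equal or non-adjacent.

There are $n=\mathcal O(\kappa^2\nu^2)$ curves. Each has at most five non-zero runs, and hence at most 22 vertices.

Suppose that o satisfies the constraints. By 1, for each i there is a $t_i$ with $o(p_{i,t_i-1})=\alpha_i$ and $o(p_{i,t_i})=\beta_i$. By 1 and 2, $o(w_{i,t_i})=\alpha_i$ and $o(w'_{i,t_i})=\beta_i$. By 3, the vertices $t_i$ form a κ-clique.

Conversely, let $t_1,\dots,t_\kappa$ be a clique. Label $p_{i,t}$ with $\alpha_i$ for $t<t_i$ and with $\beta_i$ otherwise. Label $w_{i,t_i}$ with $\alpha_i$, label $w'_{i,t_i}$ with $\beta_i$, and label the rest of these two blocks with $\gamma_i$. All constraints hold. Each label occupies at most $4q+1$ intervals of positions, so each $c_j$ has at most $16q+6\le l$ vertices. Lemma 3.1 completes the reduction, and Clique is W[1]-hard [11].

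Under ETH there is an $s>0$ such that 3-colorability of M-vertex graphs cannot be decided in time $\mathcal O(2^{sM})$ [11]. Split the vertices into κ groups of nearly equal size. Form the graph whose vertices are the proper colorings of single groups, and join compatible colorings of different groups. Its κ-cliques are the 3-colorings, and $\nu\le\kappa3^{\lceil M/\kappa\rceil}$. For fixed k and l we get $n=\mathcal O(3^{2M/\kappa})$, so $n^{ckl}=\mathcal O(3^{400cM})$. For small c and large κ, both this bound and the time of the reduction are $\mathcal O(2^{sM})$. ◀

Small weak coresets are ruled out without any hypothesis.

▶ **Theorem 3.3.** *For $k\ge2$ and $l\ge10$ there are arbitrarily large sets $T\subseteq\Delta_{10}$ in the plane with $\operatorname{opt}(T)\ge2$ and $\operatorname{opt}(S)\le1$ for every proper subset S.*

**Proof.** Let $N\ge3$ be odd. Arrange positions $z_1,\dots,z_N$ so that the odd indices come first and the even indices second, each in increasing order. Let $\tau_i=\tau(\{z_i\},\{z_{i+1}\})$, with indices modulo N. Add $k-2$ constant curves far from these curves and from each other. The $\tau_i$ form an odd cycle of conflicts, so $\operatorname{opt}(T)\ge2$.

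If $\tau_j$ is deleted, let h have the entry $(-1)^i$ at $z_{j+i}$, for $i=1,\dots,N$. This vector has at most four runs, and every remaining $\tau_i$ is within distance 1 of $\Gamma(h)$ or $\Gamma(-h)$. If a constant curve is deleted instead, its center becomes free and we use it for $\tau_j$. ◀

Both proofs remain valid when the plane is viewed as a subspace of $\mathbb R^d$.

## 4 Searching for the Center Curves

We now describe a search that tests a given radius, scaled to be 1. It places grids around a bounded number of points instead of along entire edges. The points are taken from badly served input curves by two subroutines. The first is a variant of the greedy simplification of Agarwal et al. [2].

▶ **Lemma 4.1.** *Given $\tau\in\Delta_m$, in time $\mathcal O(lmd\log m)$ we can either compute a curve $\sigma_\tau\in\Delta_{2l}$ with $d_F(\tau,\sigma_\tau)\le2$, or conclude that no curve in $\Delta_l$ is within distance 1 of τ.*

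**Proof.** Let $v_1,\dots,v_m$ be the vertices of τ. Call $(i,j)$ *valid* if the subcurve from $v_i$ to $v_j$ is within distance 2 of the segment $v_iv_j$. Output $v_1$ and set $i=1$. If $(i,m)$ is valid, output $v_m$ and stop. Otherwise, find by binary search a $j>i$ such that $(i,j)$ is valid and $(i,j+1)$ is not. Output $v_j$ and $v_{j+1}$, and repeat with $i=j+1$.

Suppose that τ is within distance 1 of $c\in\Delta_l$. Two vertices matched to the same edge of c form a valid pair, by the triangle inequality. Every repetition therefore advances to a later edge of c. So we may give up if more than $l-2$ repetitions are needed. ◀

The second subroutine, $\mathrm{Scan}(\tau,A,B,\rho)$, finds places where τ stops following the segment AB. We walk along τ until it is within distance 3 of A. The first later time at which it has distance 6 from A is a *departure*. We then look for the next departure in the same way.

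For each of the first l departures $t_0$ we report $t_0$. If $I(t_0)\ne\emptyset$, we report two more times:

- the largest $t^*$ such that τ ρ-follows AB on $[t_0,t^*]$;
- a time $t^\circ\in[t_0,t^*]$ that maximizes $\min I(t)$.

Both times exist and are found in time $\mathcal O(md)$. Indeed, by linear interpolation, following on an interval needs to be checked only at its ends and at the vertices in between. We pass over the vertices and maintain the maximum M of $\min I$. The time $t^*$ lies on the first edge whose end vertex is farther than ρ from the segment MB, at the last point within distance ρ of MB. If there is no such edge, then $t^*=1$. Since $\min I$ is convex along an edge, $t^\circ$ can be chosen among $t_0$, $t^*$ and the vertices.

▶ **Lemma 4.2.** *Let τ be within distance 1 of a curve in $\Delta_l$. Let $\|\tau(t_1)-A\|\le3$, let $t_0$ be the first time after $t_1$ with $\|\tau(t_0)-A\|=6$, and let $t_2\ge t_0$. If, for some $\rho'<\rho$, the curve τ ρ′-follows AB on the times in $[t_0,t_2]$ reported by $\mathrm{Scan}(\tau,A,B,\rho)$, then it ρ-follows AB on all of $[t_0,t_2]$.*

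**Proof.** The time $t_0$ is a departure. For each departure, the distance of the l-vertex curve from A rises from at most 4 to at least 5. This distance is convex along an edge, so there are fewer than l departures. Hence $t_0$ is reported, and $I(t_0)\neq\emptyset$.

Suppose that $t^*<t_2$. By assumption there are points $M^\circ\le M^*$ on AB within distance ρ′ of $\tau(t^\circ)$ and $\tau(t^*)$, respectively. Thus $\min I(t)\le\min I(t^\circ)\le M^*$ on $[t_0,t^*]$. By continuity, $M^*\in I(t)$ for all t slightly beyond $t^*$. Take the running maximum of $\min I$ on $[t_0,t^*]$ and continue it by the constant $M^*$. This map contradicts the maximality of $t^*$. ◀

Let $\eta=\varepsilon/40\le1/40$ and $D=\lceil10kl/\eta^2\rceil$. A node of the search is a finite set $P\subset\mathbb R^d$, whose affine hull we denote by E.

For a finite set $X\subset\mathbb R^d$ let $G(X)\subset E$ be a set with the following property: every point of E within distance 70 of X is within distance η of $G(X)$. We obtain it by placing a grid in E around the projection of each point of X, so that $|G(X)|\le|X|\cdot\mathcal O(|P|/\eta)^{|P|}$.

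The search starts at $P=\emptyset$ and processes a node as follows.

1. Let $V=G(P)$. Try every set C of at most k curves in $\Delta_l$ with all vertices in V. If $\operatorname{cost}(T,C)\le2+15\eta$, end the whole search and return C. Otherwise select a curve $\tau_C\in T$ farther than $2+15\eta$ from every curve in C. Let $S_P$ be the set of selected curves.
2. Form the set Q of *probes*. It contains P, the midpoints of all pairs in P, and a vertex farthest from E of each $\tau\in S_P$. It also contains the curve points at all times reported by Scan, run on each $\tau\in S_P$ and on its reversal, for all distinct $A,B\in V$ and $\rho\in\{1+5\eta,\,2+15\eta\}$.
3. If the node has depth less than D, recurse on its children. There is a child $P\cup\{z\}$ for each $z\in Q\cup G(Q)$. For each $\tau\in S_P$ for which Lemma 4.1 yields a curve $\sigma_\tau$, there is also a child that adds the vertices of $\sigma_\tau$ to P.

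At the root we let $V=Q=\emptyset$, so that only $C=\emptyset$ is tried. If no node returns a solution, the search *fails* and returns the union S of all sets $S_P$.

We always have $|P|\le2lD$. Hence the sizes of V, $S_P$ and Q, the number of nodes and $|S|$ are all at most $2^{\mathrm{poly}(k,l,1/\varepsilon)}$. The search takes time $2^{\mathrm{poly}(k,l,1/\varepsilon)}\cdot nmd\log m$.

## 5 Why Does the Search Succeed?

An optimal center differs from a simplified input curve by a displacement of total variation $\mathcal O(l)$, however long the edges are. It therefore consists of few pieces of almost constant displacement, and the search locates these one at a time. When no further piece can be located, each unknown stretch connects two parallel lines at distance at most about 2. We then move the center halfway between these lines, without using additional vertices.

▶ **Proposition 5.1.** *If the search fails and returns S, then no set of at most k curves in $\Delta_l$ has cost at most 1 on S.*

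For the rest of this section, suppose that the search fails and that such a set exists. Assign every curve of S to one of these centers within distance 1.

### 5.1 Reaching a Stable Node

We walk down the search tree. On the way, a center c may receive a *guide* $\sigma\in\Delta_{2l}$ with $d_F(c,\sigma)\le3$, whose vertices belong to P from then on.

When this happens, we take a matching of c and σ, note a matched pair of points for every vertex of either curve, and interpolate linearly. This parametrizes both curves over $[0,1]$ such that $\|c(t)-\sigma(t)\|\le3$. Each vertex has one *vertex time*, which is 0 or 1 for the end vertices. Both curves are affine between consecutive vertex times.

We cut each of these fewer than $3l$ intervals into $\lceil6/\eta\rceil$ equal closed *cells*. On a cell, $c-\sigma$ varies by at most η. A time t is *pinned* if $\sigma(t)$ is within distance 1 of the current set P. A cell is *marked* if it contains a pinned time.

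At a node P we make one of the following moves, as long as one is possible.

- **(M1)** Some $\tau\in S_P$ is assigned to a center without a guide. Make $\sigma_\tau$ its guide and add the vertices of $\sigma_\tau$ to P.
- **(M2)** An unmarked cell of a guided center contains a time t such that $\sigma(t)$ is within distance 70 of a probe. Since $\sigma(t)\in E$, we can add a point of $G(Q)$ that marks the cell.
- **(M3)** For a vertex v of a guided center and a probe z, the projections of v onto E and onto the affine hull of $E\cup\{z\}$ are more than η apart. Add z to P.

Each center causes at most one move (M1) and at most $3l\lceil6/\eta\rceil$ moves (M2). Once it has a guide, the sum of the squared distances of its vertices from E is at most $9l$. This sum never increases. By Pythagoras, each of the center's moves (M3) lowers it by more than $\eta^2$. There are therefore fewer than D moves in total, and we reach a node P at which no move is possible. We fix this node.

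▶ **Lemma 5.2.** *For every center c to which a curve of $S_P$ is assigned, there is a curve $c'\in\Delta_l$ with vertices in V such that $d_F(\tau,c')\le2+15\eta$ for all $\tau\in S_P$ assigned to c.*

The curves $c'$ form a set C that was tried in Step 1, and one of them is within distance $2+15\eta$ of $\tau_C\in S_P$. This contradiction proves Proposition 5.1. It remains to prove Lemma 5.2.

Fix c. It has a guide σ, because (M1) is impossible. Let π be the orthogonal projection onto E, and put $\bar c=\pi\circ c$ and $u=\bar c-\sigma$. As σ lies in E, we have $\|u\|\le3$, and u varies by at most η on a cell.

From now on τ is any curve of $S_P$ assigned to c, parametrized such that $\|\tau(t)-c(t)\|\le1+\eta$. Call t a *probe time* if $\tau(t)\in Q$. The following properties hold.

- **(P1)** If t lies in an unmarked cell, then $\sigma(t)$ is farther than 70 from every probe. In particular, $\|\sigma(t)-\sigma(t')\|>65$ for every probe time $t'$.
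- **(P2)** At every probe time, $\|\tau(t)-\bar c(t)\|\le1+2\eta$.
- **(P3)** At every time, $\|\pi(\tau(t))-\bar c(t)\|\le1+\eta$ and $\|\tau(t)-\bar c(t)\|\le3/2$.

Property (P1) holds because (M2) is impossible and $\|\tau(t')-\sigma(t')\|\le5$.

For (P2), project $c(t)$ onto the affine hull of $E\cup\{\tau(t)\}$. The image is within $1+\eta$ of $\tau(t)$. It is within η of $\bar c(t)$, because (M3) is impossible and $c(t)$ is a convex combination of vertices.

The first part of (P3) follows by projection. The vertex of τ farthest from E is a probe, so by (P2) all of τ is within $1+2\eta$ of E. The second part follows from $\sqrt2(1+2\eta)\le3/2$.

### 5.2 Gaps and Windows

A *gap* is the closure $[g,g']$ of a maximal interval of unpinned times. The vertex times of σ are pinned. Hence g and $g'$ are pinned, and on a gap σ moves monotonically along one edge. A gap is *critical* if it contains a vertex time v of c such that $\sigma(v)$ is farther than 60 from both $\sigma(g)$ and $\sigma(g')$.

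Consider a critical gap, and let e be the unit direction of σ on it. Its *window* $[s,s']\subset(g,g')$ is given by
$$\sigma(s)=\sigma(g)+30e,\qquad \sigma(s')=\sigma(g')-30e.$$
Put $x(t)=\langle\sigma(t)-\sigma(s),e\rangle$ and $L=x(s')>60$.

Let a and b be the first and the last cell boundary in $(g,g')$. All vertex times in $(g,g')$ lie in $[a,b]$. If $a<b$, then $[a,b]$ consists of unmarked cells, and by (P1) it contains no probe time. We have
$$30<x(a)\le x(b)<L-30 .$$
For $a<b$ this follows from (P1), and for $a=b$ it holds because the gap is critical. Thus $g<s<a\le b<s'<g'$.

Write $\bar c(s')-\bar c(s)=L'e+\delta$ with $\delta\perp e$, and put $y(t)=\langle\bar c(t)-\bar c(s),e\rangle$. Both e and δ are parallel to E. From $\|u\|\le3$ we get
$$|y(t)-x(t)|\le6,\qquad |L'-L|\le6,\qquad\|\delta\|\le\|u(s')-u(s)\|\le6.$$
The function y is affine on $[g,a]$ and on $[b,g']$. It satisfies $y(s)=0$ and $y(s')=L'$, and both $y(a)$ and $y(b)$ lie in $(0,L')$. So it increases on both intervals.

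Moreover, *y is non-decreasing on the probe times of the window, with values in $[0,L']$.* For $a=b$ this is clear. For $a<b$, probe times $t\le a$ and $t'\ge b$ satisfy $x(t')-x(t)>65$ by (P1), and hence $y(t')>y(t)$.

Define two parallel lines in E by $\alpha(y)=\bar c(s)+ye$ and $\beta(y)=\alpha(y)+\delta$. Each of $[g,a]$ and $[b,g']$ lies in one cell, so
$$\|\bar c(t)-\alpha(y(t))\|\le\eta\ \text{ on }[g,a],\qquad\|\bar c(t)-\beta(y(t))\|\le\eta\ \text{ on }[b,g'].\tag{1}$$

▶ **Lemma 5.3.** *We have $\|\delta\|\le2+8\eta$. Further, $\tau(s)$ is within $2+12\eta$ of $\bar c(s)+\delta/2$, and $\tau(s')$ is within $2+12\eta$ of $\bar c(s')-\delta/2$.*

**Proof.** The points $\alpha(y(g))$ and $\alpha(L')$ are within distance 40 of P. Choose $A,B\in V$ within η of them. By (P3) and (1), $\|\tau(g)-A\|\le3$ and $\|\tau(s)-A\|>6$. So the first time $t_0$ after g at which τ has distance 6 from A precedes s.

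The probe times in $[t_0,b]$ lie in $[g,a]$. By (P2) and (1), the curve τ $(1+4\eta)$-follows AB on them. By Lemma 4.2 it $(1+5\eta)$-follows AB on $[t_0,b]$. Hence $\tau(s)$ and $\tau(b)$ are within $R=1+6\eta$ of the line α.

The point $\pi(\tau(b))$ is then within R of α. By (P3) and (1) it is within $1+2\eta$ of β. The two lines have distance $\|\delta\|$, so $\|\delta\|\le2+8\eta$.

Decompose $\tau(s)-\bar c(s)=w_1+w_2+w_3$ orthogonally, with $w_1$ parallel to e, $w_2$ parallel to E, and $w_3$ orthogonal to E. Put $w=\|w_2\|$. By (P3), $\|w_1\|^2+w^2\le R^2$. The bound on the distance from α gives $w^2+\|w_3\|^2\le R^2$. Since $\|\delta/2\|\le R$,
$$\|\tau(s)-\bar c(s)-\delta/2\|^2\le2(R^2-w^2)+(w+R)^2=4R^2-(R-w)^2\le4R^2 .$$
Reversing time gives the statement for $s'$. ◀

### 5.3 The New Center Curve

We choose times called *knots*, and for each knot t a point $p(t)\in V$.

- Every vertex time t of c outside the windows is a knot, and $p(t)$ is within η of $\bar c(t)$.
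- A window with at least two vertex times of c has the two knots s and $s'$.
- A window with exactly one vertex time v has one knot. It is s if $x(v)\le L/2$, and $s'$ otherwise.

At the knots of a window, $p(s)$ is within η of $\bar c(s)+\delta/2$, and $p(s')$ is within η of $\bar c(s')-\delta/2$.

These grid points exist, because all the targets lie in E within distance 70 of P. Indeed, a vertex time outside the windows is pinned or lies in a non-critical gap, so $\bar c(t)$ is within $1+60+3$ of P. The targets at the ends of a window are within $1+30+3+3$ of P.

Let $c'$ be the polygonal curve through the points $p(t)$ in order. It has at most l vertices and does not depend on τ. The times 0 and 1 are knots. By (P3) and Lemma 5.3,
$$\|\tau(t)-p(t)\|\le2+13\eta\quad\text{at every knot }t.\tag{2}$$

▶ **Lemma 5.4.** *Let $t_1<t_2$ be consecutive knots, at least one of which is an end of a window. Let $A=p(t_1)$ and $B=p(t_2)$. Then $\|A-B\|>18$, and τ $(2+14\eta)$-follows AB on the probe times in $[t_1,t_2]$.*

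**Proof.** For the second claim, by (P2) it suffices to map these probe times monotonically to points $\mu(t)\in AB$ with $\|\mu(t)-\bar c(t)\|\le1+12\eta$. Within a window we write $\theta=y(t)/L'$.

*Case 1: $[t_1,t_2]$ is a window.* Then $\|A-B\|\ge L'-2\eta>18$. Put $\mu(t)=(1-\theta)A+\theta B$. This point is within η of $\alpha(y(t))+\delta/2$. By Lemma 5.3 it is within $1+5\eta$ of both $\alpha(y(t))$ and $\beta(y(t))$. By (1) it is within $1+6\eta$ of $\bar c(t)$.

*Case 2: $[t_1,t_2]$ is not a window.* Then it consists of an interval J, possibly preceded by a window whose only knot is $t_1$, and possibly followed by a window whose only knot is $t_2$. The interior of J meets no window and contains no vertex time of c. So on J the curve $\bar c$ moves forward along a directed line Λ. Since J is adjacent to a window, it contains the part $[g,s]$ or $[s',g']$ of the corresponding gap. Hence the segment $\bar c(J)$ has length at least 24.

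We first define a point $A^\circ\in\Lambda$ close to A. If no window precedes J within $[t_1,t_2]$, let $A^\circ=\bar c(t_1)$. Then $\|A-A^\circ\|\le1+5\eta$.

Otherwise let $[s,s']$ be the preceding window and v its vertex time, so that $x(v)\le L/2$. Both $\bar c$ and σ are affine on $[s,v]$ and on $[v,g']$. Let $t'\in[v,s']$ satisfy $x(t')=L/2$. Then $\sigma(t')$ is the midpoint of $\sigma(g)$ and $\sigma(g')$, and so it is within distance 1 of a probe. By (P1), $t'$ lies in no unmarked cell. Hence $t'\ge b$ and $\|u(t')-u(s')\|\le\eta$.

On $[v,g']$ the function u is therefore an affine function of x whose slope w satisfies $\|w\|\le2\eta/L$. It follows that Λ has direction $e+w$ and that
$$\|u(v)-u(s')\|\le2\eta.\tag{3}$$
Let $A^\circ=\bar c(s')-L'(e+w)$. This point precedes $\bar c(s')$ on Λ, and it is within $L'\|w\|\le3\eta$ of $\beta(0)$. The point A is within $1+5\eta$ of both $\alpha(0)$ and $\beta(0)$. Thus $\|A-A^\circ\|\le1+8\eta$.

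Define $B^\circ$ symmetrically. The segment $A^\circ B^\circ$ contains $\bar c(J)$, so $\|A-B\|\ge24-2(1+8\eta)>18$. The affine map φ from $A^\circ B^\circ$ to AB moves every point by at most $1+8\eta$. For $t\in J$ put $\mu(t)=\varphi(\bar c(t))$.

For a probe time t in the preceding window put
$$\mu(t)=(1-\theta)A+\theta\,\varphi(\bar c(s')).$$
As $\bar c(s')=\beta(L')$, this point is within $1+8\eta$ of $\beta(y(t))$, and within $1+8\eta+\theta\|\delta\|$ of $\alpha(y(t))$. By (1), it only remains to show that $\theta\|\delta\|\le3\eta$ for $t\in[s,a]$.

Let $\nu=(t-s)/(v-s)\in[0,1]$. Then $\theta=\nu y(v)/L'\le\nu$, and $\nu\|u(v)-u(s)\|=\|u(t)-u(s)\|\le\eta$. By (3), $\|\delta\|\le\|u(v)-u(s)\|+2\eta$. Together these bounds give $\theta\|\delta\|\le3\eta$.

A window following J is treated symmetrically. The parts of $[t_1,t_2]$ are mapped monotonically to consecutive parts of AB, so μ is non-decreasing. ◀

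**Proof of Lemma 5.2.** Let $\rho=2+15\eta<3$. Let $t_1<t_2$ be consecutive knots, $A=p(t_1)$ and $B=p(t_2)$. It suffices to show that $d_F(\tau[t_1,t_2],AB)\le\rho$.

If neither knot is an end of a window, then c traverses a single edge between them. By (P3) the distance is at most $3/2+\eta$.

Otherwise Lemma 5.4 applies. By (2), $\tau(t_1)$ and $\tau(t_2)$ are within distance 3 of A and B, respectively. Let $t_0$ be the first time after $t_1$ at which τ has distance 6 from A. Let $t_0'$ be the last time before $t_2$ at which it has distance 6 from B. Since $\|A-B\|>18$, we have $t_1<t_0<t_0'<t_2$.

By Lemmas 5.4 and 4.2, the curve τ ρ-follows AB on $[t_0,t_2]$. The same argument for the reversed curve and the segment BA shows that τ ρ-follows AB on $[t_1,t_0']$.

A pair $t\le t'$ contained in neither of these intervals has $t<t_0$ and $t'>t_0'$. The non-empty sets $I(t)$ and $I(t')$ then lie within distance 9 of A and B, respectively. They are therefore in the correct order. Lemma 2.4 and (2) finish the proof. ◀

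## 6 Weak Coresets for the (k, l)-center Objective

It remains to choose the radius. We need a rough estimate of $\operatorname{opt}(T)$ in time linear in m.

We read the vertices of each $\tau\in T$ in order. Whenever we hold $2l+1$ of them, we delete the inner vertex closest to the segment between its two neighbors. This changes the curve by at most that distance. Under a matching of τ to its optimal center, three consecutive held vertices go to the same edge. Each deletion therefore costs at most $2\operatorname{opt}(T)$.

Let $T'\subseteq\Delta_{2l}$ be the resulting set. Let h be the largest total deletion cost of a curve, so that $h\le2m\operatorname{opt}(T)$. We apply to $T'$ the 6-approximation for arbitrary dimension of Buchin et al. [6, Corollary 21]. On curves in $\Delta_{2l}$ it takes time $nd\cdot\mathrm{poly}(k,l)$. For its solution $C_0$ put $U=\operatorname{cost}(T',C_0)+h$. Then
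$$\operatorname{cost}(T,C_0)\le U\le6\operatorname{opt}(T)+7h\le20m\operatorname{opt}(T).$$
If $U=0$, we return $C_0$ together with any one input curve.

Otherwise we run the search with the radii $r_i=U/(1+\eta)^i$, for $i=0,1,\dots$, until it fails. By Proposition 5.1 it succeeds for $r_0$. It must fail once $3r_i<\operatorname{opt}(T)$, so there are $\mathcal O(\log(m)/\varepsilon)$ rounds.

Let S be the set returned by the failing round i, and let C be the solution of round $i-1$. Proposition 5.1 gives $\operatorname{opt}(S)\ge r_i$. Therefore
$$\operatorname{cost}(T,C)\le(2+15\eta)(1+\eta)\,r_i\le(2+\varepsilon)\operatorname{opt}(S).$$
Since $\operatorname{opt}(S)\le\operatorname{opt}(T)\le\operatorname{cost}(T,C)$, we have proved the following.

▶ **Theorem 6.1.** *Let T be a set of n polygonal curves in $\mathbb R^d$ with at most $m\ge2$ vertices each, and let $k\ge1$, $l\ge2$ and $\varepsilon\in(0,1]$. In deterministic time $2^{\mathrm{poly}(k,l,1/\varepsilon)}\cdot nmd\log^2m$ one can compute a set $C\subseteq\Delta_l$ of at most k curves and a set $S\subseteq T$ of cardinality at most $2^{\mathrm{poly}(k,l,1/\varepsilon)}$ such that*
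$$\operatorname{cost}(T,C)\le(2+\varepsilon)\operatorname{opt}(S).$$
*In particular, C is a $(2+\varepsilon)$-approximation for the (k, l)-center objective, and S is a weak $(2+\varepsilon)$-coreset.*

## References

1 Fateme Abbasi, Sandip Banerjee, Jarosław Byrka, Parinya Chalermsook, Ameet Gadekar, Kamyar Khodamoradi, Dániel Marx, Roohani Sharma, and Joachim Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proceedings of FOCS*, 2023.

2 Pankaj K. Agarwal, Sariel Har-Peled, Nabil H. Mustafa, and Yusu Wang. Near-linear time approximation algorithms for curve simplification. *Algorithmica*, 42:203–219, 2005.

3 Helmut Alt and Michael Godau. Computing the Fréchet distance between two polygonal curves. *International Journal of Computational Geometry & Applications*, 5:75–91, 1995.

4 Mihai Bădoiu, Sariel Har-Peled, and Piotr Indyk. Approximate clustering via core-sets. In *Proceedings of STOC*, pages 250–257, 2002.

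5 Soumya Bhattacharya, Serene Rasheed, and Sasanka Roy. Polynomial-time algorithm for exact (1, 2)-center problem under continuous Fréchet distance. arXiv:2609.39292, 2026.

6 Kevin Buchin, Anne Driemel, Joachim Gudmundsson, Michael Horton, Irina Kostitsyna, Maarten Löffler, and Martijn Struijs. Approximating (k, ℓ)-center clustering for curves. In *Proceedings of SODA*, pages 2922–2938, 2019. Numbering as in arXiv:1805.01547.

7 Kevin Buchin, Anne Driemel, and Martijn Struijs. On the hardness of computing an average curve. In *Proceedings of SWAT*, 2020. arXiv:1902.08053.

8 Maike Buchin, Anne Driemel, and Dennis Rohde. Approximating (k, ℓ)-median clustering for polygonal curves. In *Proceedings of SODA*, 2021. arXiv:2009.01488.

9 Maike Buchin and Dennis Rohde. Coresets for (k, l)-clustering under the Fréchet distance. In *35th European Workshop on Computational Geometry*, 2019.

10 Siu-Wing Cheng and Haoqiang Huang. Curve simplification and clustering under Fréchet distance. In *Proceedings of SODA*, 2023. arXiv:2207.07809.

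11 Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*, Chapters 13 and 14. Springer, 2015.

12 Anne Driemel, Amer Krivošija, and Christian Sohler. Clustering time series under the Fréchet distance. In *Proceedings of SODA*, pages 766–785, 2016.

13 Piotr Indyk and Jiří Matoušek. Low-distortion embeddings of finite metric spaces. In *Handbook of Discrete and Computational Geometry*, pages 177–196, 2004.

14 Nimrod Megiddo. On the complexity of some geometric problems in unbounded dimension. *Journal of Symbolic Computation*, 10:327–334, 1990.
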